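# Bilevel Learning with Randomly Sized Crops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic methods for bilevel learning sample training images, so the cost of a step does not grow with the dataset. It still grows with the image, because the lower-level solution couples all pixels. In this work, we ask how many pixels must be read to learn a Field of Experts regularizer whose smoothing parameters are learned and may vanish. For two-dimensional images with $n$ pixels, we construct an exactly unbiased, bounded-variance estimator of the upper-level loss that reads $\mathcal O(\log n)$ pixels and takes $\mathcal O(\sqrt n)$ operations in expectation. We prove that reaching excess loss $\delta$ from random crops takes $\Theta(\delta^{-2}\log^2(1/\delta))$ pixels, whereas any single crop size needs $\Omega(\delta^{-4})$. In dimension $D\ge3$, the optimal count is $\Theta(\delta^{-D}\log(1/\delta))$. Hypergradients are less local than the loss: with smoothing parameter $\nu$, they require crops of side $\nu^{-1/2}$, up to a logarithm.

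## 1 Introduction

Bilevel learning is a standard way to fit the regularizer of a variational imaging model to data [5, 11]. We consider $m$ training pairs $(y_i,x_i^*)$ of multichannel images on the periodic grid $\mathbb Z_N^D$, where $N,D\ge2$. There are $n=N^D$ pixels, and we use the mean square norm $\|x\|^2=\frac1n\sum_p|x_p|^2$. The problem is

$$\min_{\theta\in\Theta}\ f(\theta):=\frac1m\sum_{i=1}^m\|\hat x_i(\theta)-x_i^*\|^2, \tag{1a}$$

$$\text{s.t.}\quad \hat x_i(\theta):=\arg\min_x\Big\{h_i(x,\theta):=\tfrac12\|Ax-y_i\|^2+R_\theta(x)\Big\}. \tag{1b}$$

Here, $A$ is a convolution and $R_\theta$ is the Field of Experts (FoE) regularizer

$$R_\theta(x)=\frac1n\sum_{j=1}^J\sum_p\lambda_j\,\phi_{\nu_j}\big((c_j*x)_p\big),\qquad \phi_\nu(t)=\sqrt{t^2+\nu^2}-\nu .$$

The parameter $\theta\in\mathbb R^d$ collects the weights $\lambda_j$, the filters $c_j$ and the smoothing parameters $\nu_j$. We allow $\nu_j=0$, which includes anisotropic total variation.

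Salehi, Mukherjee, Roberts and Ehrhardt [17] train this model by inexact stochastic gradient descent (ISGD). They sample images, solve (1b) approximately by accelerated gradient descent, and thereby use datasets that do not fit in memory. Later work gives rates for decaying step sizes and tolerances [18], and variance-reduced methods based on inexact function values [7]. In all of these analyses, one sample is an entire lower-level problem. Yet (1a) is also an average over pixels, and an inexact solver, unlike the exact solution, propagates information only a finite distance. It is therefore natural to ask: *can we sample pixels instead of images, and how many do we need?*

In practice, regularizers are often trained on crops of one fixed size [5, 18]. For convolutional networks, this is justified by their finite receptive field [13]. For smooth, strongly convex problems, one can use the exponential decay of sensitivity [6, 15, 19]. However, the decay length for (1b) is of order $\nu^{-1/2}$, and $\nu$ is learned. To cover all of $\Theta$ with accuracy $\delta$, that approach takes $\nu\approx\delta^2$ and about $\delta^{-2}$ crops of side about $\delta^{-1}$. This amounts to $\delta^{-2-D}$ pixels, up to logarithms.

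Another line of work removes discretization bias by multilevel and randomized telescoping estimators [9, 16]. These have been applied to the number of lower-level iterations in bilevel optimization [10], where each level still treats a whole problem. They have also been applied to image resolution in network training [1], where cropping was found to be the weaker alternative.

**Contributions:** We determine the worst-case number of pixels needed from random crops, up to constant factors. The upper bounds are uniform in the smoothing parameters and make no statistical assumption on the images.

| Task | $D=2$ | $D\ge3$ |
|---|---|---|
| Unbiased, bounded-variance estimate of $f(\theta)$ | $\Theta(\log n)$ | $\Theta(n^{1-2/D})$ |
| Excess loss $\delta$ | $\Theta(\delta^{-2}\log^2\frac1\delta)$ | $\Theta(\delta^{-D}\log\frac1\delta)$ |
| Excess loss $\delta$ with one crop size | $\Omega(\delta^{-4})$ | $\Omega(\delta^{-2-D})$ |

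Thus the coupling between pixels costs only logarithmic factors for images, and a polynomial factor for volumes. We also show that no crop size gives accurate hypergradients uniformly in $\nu$.

Our estimator combines three known devices: randomized telescoping [16], smoothing with continuation [2, 12], and simulating a local algorithm on a neighborhood [14]. The sharp logarithms come from a square-summability estimate along the smoothing path, which has an analogue for accelerated iterates in [4], and from a new family of hard training sets.

## 2 The Algorithm

A *crop* is the restriction of $(y_i,x_i^*)$ to an axis-parallel box, where the image and the position are drawn uniformly and afresh. Its *width* is its shortest side. A *crop algorithm* knows $N$ and the model, but sees the training set only through crops. It chooses the sides of each crop, at most $N$, using earlier crops and its own randomness.

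Suppose that the kernels of $A$ and the $c_j$ are supported in $\{-r,\dots,r\}^D$ with $r\geq 1$, and that $A^*A\succeq\mu I$ on periodic grids of every size. Let $\Lambda$ bound $\|A\|^2+\sum_j\lambda_j\|c_j*\cdot\|^2$ over all grids and all $\theta\in\Theta$. Set

$$\tau=\big\lceil8\sqrt{\Lambda/\mu}\,\big\rceil,\qquad \ell_k=(1+8r\tau)2^k .$$

Let $\theta^{(k)}$ denote $\theta$ with every $\nu_j$ replaced by $\nu_j+4^{-k}$. For a periodic image, put $\tilde x^{-1}=0$. For $k\ge0$, let $\tilde x^k$ be the result of $\tau2^k$ iterations of accelerated gradient descent on $h(\cdot,\theta^{(k)})$, started at $\tilde x^{k-1}$ with step size $4^{-k}/\Lambda$. Gradients are taken in the mean square inner product. The single index $k$ thus controls the smoothing, the iteration count and the crop size.

> **Algorithm 1** Loss estimation from a randomly sized crop
>
> 1. Input: parameters $\theta\in\Theta$.
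> 2. Sample a level $k\ge0$ with probability $\pi_k=\frac34\,4^{-k}$.
> 3. Sample a cubic crop of side $\min\{\ell_k,N\}$. Its *core* is the central cube of side $2^k$ if $\ell_k<N$, and the whole image otherwise.
> 4. Treat the crop as a periodic image and compute $\tilde x^0,\dots,\tilde x^k$.
> 5. Let $\Delta_k(\theta)$ be the mean over the core of $|\tilde x^k_p-x_p^*|^2-|\tilde x^{k-1}_p-x^*_p|^2$, omitting the second term if $k=0$.
> 6. Return $Z(\theta)=\Delta_k(\theta)/\pi_k$.

### 2.1 Complexity Analysis

We work under the following assumption throughout.

**Assumption 1.** All entries of $y_i$ and $x_i^*$ lie in $[-1,1]$. The operators are as above, with $\mu>0$. The set $\Theta$ is compact, and $\lambda_j>0$, $\nu_j\ge0$ on $\Theta$.

This covers denoising. It also covers deblurring with a ridge term, by stacking the blur with $\sqrt\mu I$.

**Notation.** The constants $c,C>0$ may change between lines. They depend on $A,\mu,r,D,d,\Theta$ and the number of channels, but not on $N$, $m$, the images or the point $\theta\in\Theta$. We write

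$$P_D(n)=\begin{cases}\log n,&D=2,\\ n^{1-2/D},&D\ge3,\end{cases}\qquad B_D(\delta)=\begin{cases}\delta^{-2}\log^2(1/\delta),&D=2,\\ \delta^{-D}\log(1/\delta),&D\ge3.\end{cases}$$

All lower bounds use one denoising model. It has $A=I$, two channels $x=(v,w)$, and a single learned weight $\lambda\in[\frac12,1]$:

$$R_\lambda(v,w)=\frac1n\sum_p\Big(6|v_{p+(1,\dots,1)}-v_p|+\tfrac12|v_p|+\lambda|w_p-v_p|\Big). \tag{2}$$

**Theorem 1. Loss estimation:**

(a) *Algorithm 1 satisfies $\mathbb E[Z(\theta)]=f(\theta)$ and $\mathbb E[Z(\theta)^2]\le C$. In expectation, it reads at most $CP_D(n)$ pixels and performs at most $Cn^{1-1/D}$ operations.*

(b) *Consider (2) with $\lambda=3/4$, and let $N\ge64$ be a power of two. Suppose that a crop algorithm returns an unbiased estimate of $f(\lambda)$ with second moment at most $V$ on every training set. Then, on some training set, it reads at least $cP_D(n)/V$ pixels in expectation.*

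The estimator can drive a stochastic gradient method through the one-point construction of [8]. Let $\Pi:\mathbb R^d\to\Theta$ be continuous, let $\rho>0$, and let $f_\rho(\theta)=\mathbb E[f(\Pi(\theta+\rho\xi))]$ with $\xi\sim\mathcal N(0,I)$.

**Corollary 1.** *Let $\theta_{t+1}=\theta_t-\alpha\rho^{-1}Z(\Pi(\theta_t+\rho\xi_t))\,\xi_t$, with fresh randomness in each step and $\alpha=\rho^2/\sqrt T$. Then*

$$\min_{0\le t<T}\mathbb E\big[|\nabla f_\rho(\theta_t)|^2\big]\le C\rho^{-2}T^{-1/2}.$$

This bound has no term for lower-level inexactness, although a step reads only $\mathcal O(\log n)$ pixels on average when $D=2$.

**Theorem 2. Learning:**

(a) *For $0<\delta\le\frac12$, there is a crop algorithm that reads at most $CB_D(\delta)$ pixels and returns $\hat\theta\in\Theta$ with $\mathbb E[f(\hat\theta)]-\min_\Theta f\le\delta$.*

(b) *Consider (2), let $\delta$ be sufficiently small, and let $N\ge1/\delta$ be a power of two. If a crop algorithm reads at most $B$ pixels and has this guarantee on every training set, then $B\ge cB_D(\delta)$. If all its crops have the same sides, fixed in advance, then $B\ge c\delta^{-2-D}$.*

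For the last result, let $f_{i,p}(\theta)=|\hat x_i(\theta)_p-x^*_{i,p}|^2$, so that $f$ is the mean of the $f_{i,p}$.

**Theorem 3. Hypergradients:**

(a) *Let $0<\nu,\epsilon\le\frac12$, and let $\theta\in\Theta$ satisfy $\min_j\nu_j\ge\nu$. The gradient and Hessian of each $f_{i,p}$ at $\theta$ are bounded by $\nu^{-C}$. Moreover, $\nabla f_{i,p}(\theta)$ can be computed to within $\epsilon$ from a cube of side $C\nu^{-1/2}\log\frac1{\nu\epsilon}$ centered at $p$.*

(b) *Replace each absolute value in (2) by $\phi_\nu$, with $\nu>0$ sufficiently small. There are two training sets and a value of $\lambda$ such that every estimator of $f'(\lambda)$ using crops of width at most $c\nu^{-1/2}$, however many, has bias at least $1/256$ on one of the two sets.*

Part (a) supplies the smoothness and error bounds needed to run ISGD over pixels while the iterates stay in this region. It follows from the known decay principle [6]. Part (b) shows that its crop size is optimal up to the logarithm.

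We prove the upper bounds here and the lower bounds in Section 3. The strategy is to show that the corrections $\tilde x^k-\tilde x^{k-1}$, multiplied by $2^k$, are square summable. The next three lemmas hold on every periodic grid, and we drop the index $i$.

**Lemma 1.** *Let $\theta,\theta'$ be points of $\Theta$ with their smoothing parameters increased by at most $1$. Then $\|\hat x(\theta)\|\le C$ and*

$$\|\hat x(\theta)-\hat x(\theta')\|+|f(\theta)-f(\theta')|\le C|\theta-\theta'|^{1/2}.$$

*Proof.* Write $x=\hat x(\theta)$ and $x'=\hat x(\theta')$. From $h(x,\theta)\le h(0,\theta)$ we get $\|Ax\|\le2\|y\|$, so $\|x\|\le C$. The function $\phi_\nu(t)$ is $1$-Lipschitz in each of $t$ and $\nu$, and $0\le\phi_\nu(t)\le|t|$. Hence $|R_\theta-R_{\theta'}|\le C|\theta-\theta'|$ at both $x$ and $x'$. Strong convexity gives

$$\mu\|x-x'\|^2\le h(x',\theta)-h(x,\theta)+h(x,\theta')-h(x',\theta')\le C|\theta-\theta'|.$$

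The bound for $f$ follows from the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *The distances $d_k=\|\hat x(\theta^{(k)})-\hat x(\theta^{(k-1)})\|$ satisfy*

$$\sum_{k\ge1}4^kd_k^2\le\frac3\mu\sum_j\lambda_j .$$

*Proof.* Let $\omega(u)=1-\sqrt{1-u^2}\in[0,1]$. For $\nu>0$,

$$\phi_\nu(t)=\max_{|u|\le1}\{ut-\nu\,\omega(u)\},$$

and the maximizer is $\phi_\nu'(t)$. Take $u=\phi'_\nu(t)$ and $\bar u=\phi'_{\bar\nu}(\bar t)$. Testing each maximization with the other maximizer and adding yields

$$(u-\bar u)(t-\bar t)\ge(\nu-\bar\nu)\big(\omega(u)-\omega(\bar u)\big). \tag{3}$$

Put $x^k=\hat x(\theta^{(k)})$ and

$$u^k_{j,p}=\phi'_{\nu_j+4^{-k}}\big((c_j*x^k)_p\big),\qquad \Omega_k=\frac1n\sum_{j,p}\lambda_j\,\omega(u^k_{j,p}).$$

Subtract the optimality conditions for $x^k$ and $x^{k-1}$, and take the inner product with $x^k-x^{k-1}$. This gives

$$\|A(x^k-x^{k-1})\|^2+\sum_j\lambda_j\big\langle u_j^k-u_j^{k-1},\,c_j*(x^k-x^{k-1})\big\rangle=0 .$$

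Applying (3) with $\nu-\bar\nu=-3\cdot4^{-k}$, we find $\mu4^kd_k^2\le3(\Omega_k-\Omega_{k-1})$. The sum telescopes, and $0\le\Omega_k\le\sum_j\lambda_j$. ∎

**Lemma 3.** *The approximate solutions satisfy*

$$\|\tilde x^k-\hat x(\theta)\|\le C2^{-k},\qquad \sum_{k\ge1}4^k\|\tilde x^k-\tilde x^{k-1}\|^2\le C .$$

*Proof.* For a convex, $L$-smooth function with minimizer $\hat x$, $T$ accelerated steps of size $1/L$ from $x_0$ leave an objective gap of at most $2L\|x_0-\hat x\|^2/(T+1)^2$ [3, Theorem 4.4]. Under $\mu$-strong convexity, the distance to $\hat x$ is therefore multiplied by at most $2\sqrt{L/\mu}/T$.

Since $\phi_\nu''\le1/\nu$, we may take $L=\Lambda4^k$ at level $k$, and this factor is at most $\frac14$. Thus $e_k=\|\tilde x^k-\hat x(\theta^{(k)})\|$ satisfies $e_0\le C$ and $e_k\le(e_{k-1}+d_k)/4$, that is,

$$2^ke_k\le\tfrac12\,2^{k-1}e_{k-1}+\tfrac14\,2^kd_k .$$

The triangle inequality in $\ell^2$, applied to finite truncations, and Lemma 2 give $\sum_k4^ke_k^2\le C$. The first claim now follows from Lemma 1. The second follows from $\|\tilde x^k-\tilde x^{k-1}\|\le e_k+d_k+e_{k-1}$. ∎

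Let $f^k(\theta)=\frac1m\sum_i\|\tilde x_i^k-x_i^*\|^2$, computed on the full images, and let $f^{-1}=0$. By Lemmas 1 and 3,

$$|f^k(\theta)-f(\theta)|\le C2^{-k}. \tag{4}$$

**Proposition 1.** *For every $\theta\in\Theta$,*

$$\mathbb E[\Delta_k]=f^k-f^{k-1},\qquad|\Delta_k|\le C2^{-k},\qquad\sum_{k\ge0}4^k\,\mathbb E[\Delta_k^2]\le C .$$

*Proof.* Extend both the image and the crop periodically to $\mathbb Z^D$. The solver applies the same translation-invariant recursion to both, since its step sizes and momentum coefficients do not depend on the data. A gradient evaluation at $p$ uses only pixels within $\ell^\infty$ distance $2r$ of $p$, and fewer than $\tau2^{k+1}$ evaluations are made.

Hence $\tilde x_p^k$ and $\tilde x_p^{k-1}$ depend only on data within distance $4r\tau2^k$ of $p$. On the core, they coincide with the values computed from the full image. Each core pixel is uniformly distributed in the image, which proves the first identity.

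The core is at least a fixed fraction of the crop. Lemmas 1 and 3, applied to the crop as a periodic image, therefore bound the core means of $|\tilde x^k_p-x_p^*|^2$ and $|\tilde x^{k-1}_p-x_p^*|^2$ by $C$. So $|\Delta_0|\le C$, and for $k\ge1$ the Cauchy–Schwarz inequality gives

$$\Delta_k^2\le\frac C{|\text{core}|}\sum_{p\in\text{core}}|\tilde x_p^k-\tilde x_p^{k-1}|^2 .$$

By Lemma 3 on the crop, the right-hand side is at most $C4^{-k}$. Its expectation is $\frac Cm\sum_i\|\tilde x_i^k-\tilde x_i^{k-1}\|^2$, so Lemma 3 on the full images gives the last claim. ∎

We can now prove the upper bounds.

**Proof of Theorem 1(a).** By Proposition 1 and (4), the series $\mathbb E[Z]=\sum_k\mathbb E[\Delta_k]$ converges absolutely to $f(\theta)$. Also, $\mathbb E[Z^2]=\sum_k\mathbb E[\Delta_k^2]/\pi_k\le C$.

Level $k$ reads $\mathcal O(\min\{2^k,N\}^D)$ pixels and performs $\mathcal O(2^k)$ operations per pixel. The costs follow from

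$$\sum_k4^{-k}\min\{2^k,N\}^D\le CP_D(n),\qquad\sum_k2^{-k}\min\{2^k,N\}^D\le CN^{D-1}.\qquad∎$$

**Proof of Corollary 1.** We have $0\le f\le C$. Differentiating the Gaussian density shows that $\nabla f_\rho(\theta)=\rho^{-1}\mathbb E[f(\Pi(\theta+\rho\xi))\xi]$ and $\|\nabla^2f_\rho\|\le C\rho^{-2}$. By Theorem 1(a), the search direction is unbiased and has second moment at most $C\rho^{-2}$. Summing the descent inequality gives

$$\frac1T\sum_{t<T}\mathbb E|\nabla f_\rho(\theta_t)|^2\le\frac C{\alpha T}+\frac{C\alpha}{\rho^4},$$

and the choice of $\alpha$ yields the claim. ∎

**Proof of Theorem 2(a).** Fix $K\ge1$ and a $4^{-K}$-net $\Theta_K\subset\Theta$ with $\log(2|\Theta_K|)\le CK$. For $0\le k\le K$, draw $m_k=K4^{K-k}$ independent crops of level $k$. Let $\hat f(\theta)$ be the sum over $k$ of the sample means of $\Delta_k(\theta)$, and let $\hat\theta$ minimize $\hat f$ on $\Theta_K$.

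By Proposition 1, $\hat f(\theta)-f^K(\theta)$ is a sum of independent centered terms. Each is bounded by $C2^{-k}/m_k\le C2^{-K}/K$. Their total variance is at most $\sum_k\mathbb E[\Delta_k^2]/m_k\le C4^{-K}/K$. Bernstein's inequality and a union bound give

$$\mathbb E\max_{\Theta_K}|\hat f-f^K|\le C\Big(\sqrt{\tfrac{4^{-K}}K\log(2|\Theta_K|)}+\tfrac{2^{-K}}K\log(2|\Theta_K|)\Big)\le C2^{-K}.$$

With (4) and Lemma 1, we obtain $\mathbb E[f(\hat\theta)]-\min f\le C2^{-K}$. The number of pixels is at most $CK4^K\sum_{k\le K}2^{k(D-2)}$. Taking $K=\lceil\log_2(C/\delta)\rceil$ proves the result. ∎

**Remark 1.** Theorem 2 counts pixels. The search over $\Theta_K$ takes time exponential in $d$, and we claim no efficient global optimization. Corollary 1 is the computational guarantee, and it concerns stationarity of $f_\rho$.

**Proof of Theorem 3(a).** Let $G=\nabla_xR_\theta$, so that $A^*(A\hat x-y)+G(\hat x,\theta)=0$. Each $G_p$ is bounded by $C$ and depends only on pixels within distance $2r$. When $\max_p|x_p|\le C$, its derivatives in $(x,\theta)$ of order at most two are bounded by $C\nu^{-2}$.

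The Hessian $H=A^*A+\partial_xG$ has spectrum in $[\mu,\kappa\mu]$ with $\kappa\le C/\nu$. We use the argument of [6]. Chebyshev approximation gives a polynomial $Q$ of degree less than $T$ with $|1-zQ(z)|\le2e^{-2T/\sqrt\kappa}$ on this interval. Since $Q(H)_{pp'}=0$ for $\operatorname{dist}(p,p')>2r(T-1)$,

$$|(H^{-1})_{pp'}|\le Ce^{-2c\sqrt\nu\operatorname{dist}(p,p')}.$$

Consequently, for any nonempty set $S$ of pixels, $H^{-1}$ has operator norm at most $C\nu^{-D/2}$ in

$$\|x\|_S=\max_pe^{c\sqrt\nu\operatorname{dist}(p,S)}|x_p| .$$

Taking $S$ to be the whole grid gives the maximum norm. The same argument bounds $(A^*A)^{-1}$ by $C$ in that norm, so $\max_p|\hat x_p|\le C$. Differentiating the optimality condition once and twice in $\theta$ now bounds $\partial_\theta\hat x$ and $\partial_\theta^2\hat x$ by $\nu^{-C}$ in the maximum norm. This proves the first claim.

For the second, take the cube of odd side $\ell<N$ centered at $p$. If a larger cube is needed, use the whole image. Extend the image and the cube periodically to data $y^0$ and $y^1$ on the grid of side $N\ell$. By uniqueness, their solutions extend periodically too. The two data agree on the cube, whose complement we call $S$. Along $y^s=(1-s)y^0+sy^1$,

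$$\partial_s\hat x=H^{-1}A^*(y^1-y^0),\qquad\partial_s\partial_\theta\hat x=-H^{-1}\big(\partial_x^2G[\partial_s\hat x,\partial_\theta\hat x]+\partial_x\partial_\theta G[\partial_s\hat x]\big).$$

Since $\|A^*(y^1-y^0)\|_S\le C$, both derivatives are bounded by $\nu^{-C}$ in $\|\cdot\|_S$. Integrating over $s$ shows that the hypergradients of the loss at $p$, computed from the image and from the cube, differ by at most $\nu^{-C}e^{-c\ell\sqrt\nu/2}$. The stated side makes this at most $\epsilon$. ∎

## 3 Lower Bounds

### 3.1 Hard Training Sets for Field of Experts Denoising

Model (2) decouples over the diagonal cycles of the grid. Each cycle has $N$ pixels, which we index by their first coordinate $p$.

The construction has two parts. A spike in the first channel shifts the reconstruction by about $1/\ell$ over a distance of order $\ell$. A pattern in the second channel turns this effect on or off, independently at $M$ values of $\lambda$.

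Let $M$ and $\ell$ be powers of two. Suppose that $0<\beta\le1/(16M)$, $\ell\ge M/\beta$, and $4\ell$ divides $N$. For $1\le q\le M$, put

$$\zeta_q=\tfrac12+4q\beta,\qquad I_q=(\zeta_q-2\beta,\zeta_q+2\beta).$$

These intervals are disjoint, and their closures lie in $[\frac12,1]$. Given $b\in\{\pm1\}^M$, let $a$ be the $4M$-periodic sequence with

$$(a_{4q-3},\dots,a_{4q})=b_q\,(\zeta_q,\ \zeta_q,\ -\zeta_q+\beta,\ -\zeta_q-\beta).$$

For a sign $t$, the data on a cycle are

$$y_p=(y_p^v,a_p),\qquad y^v_p=\tfrac12+\tfrac t2\,\mathbf 1[p\equiv0\bmod4\ell]. \tag{5}$$

**Lemma 4.** *For $\lambda\in[\frac12,1]$, the first channel of the solution on this cycle is a constant $\bar v=\bar v(\lambda,b,t)$. Moreover:*

1. *$|\hat x_p|^2\le37M^2\beta^2$ for all $p$.*
2. *If $\lambda\notin I_q$, then $\bar v$ does not depend on $b_q$.*
3. *The difference $\bar v(\zeta_q,b,1)-\bar v(\zeta_q,b,-1)$ is zero if $b_q=-1$, and at least $1/(8\ell)$ if $b_q=1$.*

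*Proof.* Let $[z]_\lambda$ be the projection of $z$ onto $[-\lambda,\lambda]$, and define

$$\Gamma_q(v)=\sum_{p=4q-3}^{4q}[a_p-v]_\lambda,\qquad\Phi(v)=v-\frac1{4M}\sum_{q=1}^M\Gamma_q(v).$$

The function $\Phi$ is continuous and piecewise linear, with slopes in $[1,2]$. Direct calculation gives $\Gamma_q(0)=b_q(\beta-|\lambda-\zeta_q|)_+$, which is nonzero for at most one $q$. Hence the solution $v_t$ of $\Phi(v_t)=t/(8\ell)$ satisfies

$$|v_t|\le\frac\beta{4M}+\frac1{8\ell}\le\frac\beta{2M}.$$

We claim that the minimizer is given by

$$\bar v=\max\{v_t,0\},\qquad\hat w_p=a_p-g_p,\qquad g_p=[a_p-\bar v]_\lambda .$$

We have $g_p\in\lambda\,\partial|\cdot|(\hat w_p-\bar v)$, so the optimality condition in $w$ holds. The number $\sigma=1+2\big(t/(8\ell)-\Phi(\bar v)\big)$ equals $1$ if $\bar v>0$ and lies in $[-1,1]$ otherwise. Thus $\sigma\in\partial|\cdot|(\bar v)$. The condition in $v$ holds if there is a periodic sequence $u_p\in[-1,1]$ with

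$$6(u_p-u_{p-1})=\chi_p:=\bar v+\tfrac\sigma2-y_p^v-g_p .$$

By the choice of $\sigma$, the sequence $\chi$ has mean zero. So $-\chi$ is the sum of the centered versions of $y^v$ and $g$. We bound their partial sums starting from $p=1$.

For the centered $y^v$, they are at most $\frac12$ in absolute value. Within one period, the partial sums of $[a_p]_\lambda$ are at most $2+\beta$, since the complete groups contribute at most $\beta$. Replacing $[a_p]_\lambda$ by $g_p$ adds at most $4M|\bar v|\le2\beta$, and centering at most doubles the bound. The partial sums of $\chi$ are therefore at most $\frac12+2(2+3\beta)<6$ in absolute value. Taking $u_p=\frac16\sum_{p'=1}^p\chi_{p'}$ proves the claim.

For (1), use $|\bar v|\le\beta/2$ and

$$|\hat w_p|\le|\bar v|+(|a_p-\bar v|-\lambda)_+\le(4M+2)\beta\le6M\beta .$$

For (2), let $|v|\le\beta$. Then $\Gamma_q(v)=-4v$ if $\lambda\ge\zeta_q+2\beta$, and $\Gamma_q(v)=0$ if $\lambda\le\zeta_q-2\beta$. In either case, $v_t$ does not depend on $b_q$.

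For (3), at $\lambda=\zeta_q$ we have $\Phi(0)=-b_q\beta/(4M)$ and $\beta/(4M)>1/(8\ell)$. So both $v_1$ and $v_{-1}$ have the sign of $b_q$. The upper bound on the slope of $\Phi$ gives $v_1-v_{-1}\ge1/(8\ell)$. ∎

We now build the training sets. Let $1/\eta$ be a power of two such that $4/\eta$ divides $N$. Let $\mathcal L$ be a nonempty set of powers of two in $[M/\beta,1/\eta]$. The distributions $\mathbb P_0,\dots,\mathbb P_M$ generate an image as follows.

1. Draw $\ell\in\mathcal L$ and $b\in\{\pm1\}^M$ uniformly and independently.
2. Draw a sign $s$ with conditional mean $0$ under $\mathbb P_0$, and $\eta\ell b_q$ under $\mathbb P_q$.
3. On each cycle, draw an independent uniform sign $t$ and use the data (5). Set $x^*_p=(st,0)$ if $p\bmod4\ell\in[\ell,3\ell)$, and $x_p^*=0$ otherwise.

All probabilities are rational, so each distribution is a finite training set with repetitions. Let $F_q(\lambda)$ denote its upper-level loss.

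**Proposition 2.** *For $1\le q\le M$,*

$$\tfrac12\le F_0\le\tfrac12+37M^2\beta^2,\qquad F_q=F_0\ \text{ outside }I_q,\qquad F_q(\zeta_q)\le F_0(\zeta_q)-\frac\eta{32}. \tag{6}$$

*The laws of a crop of width $L$ satisfy*

$$\operatorname{KL}(\mathbb P_q^{\rm crop}\,\|\,\mathbb P_0^{\rm crop})\le\frac{\eta^2}{|\mathcal L|}\sum_{\ell\in\mathcal L,\ \ell<L}\ell^2. \tag{7}$$

*Proof.* The mean squared error on a cycle is $\frac12-st\bar v$ plus the mean of $|\hat x_p|^2$. Therefore

$$F_0=\tfrac12+\mathbb E\|\hat x\|^2,\qquad F_q=F_0-\eta\,\mathbb E[\ell\,b_q\,t\,\bar v].$$

The three parts of Lemma 4 give the three parts of (6).

For (7), by convexity we may condition on $\ell$, $b$ and the position, which have the same law under both distributions. The crop meets each cycle within $L$ consecutive positions.

If $\ell\ge L$, the crop cannot contain both a spike and a nonzero ground truth value from the same cycle. It thus shows at most one of $t$ and $st$ per cycle. These signs are independent and uniform whatever $s$ is, so the conditional divergence is zero.

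If $\ell<L$, the conditional divergence is at most that of $s$. This is bounded by the corresponding $\chi^2$ divergence, which equals $(\eta\ell)^2$. ∎

### 3.2 Proofs of the Lower Bounds

We use standard information inequalities [20, Chapter 2]. By (7), the divergence of a crop is at most $\iota$ times its number of pixels, where we may take

$$\iota=\frac{4\eta^2}{3|\mathcal L|}\quad\text{if }D=2,\qquad\qquad\iota=\eta^D\quad\text{if }\mathcal L=\{1/\eta\}.$$

Let $\operatorname{KL}_q$ be the divergence of the transcript of a crop algorithm under $\mathbb P_q$ from that under $\mathbb P_0$. The chain rule gives

$$\operatorname{KL}_q\le\iota\ \mathbb E_q[\text{pixels read}]. \tag{8}$$

If the number of queries is unbounded, apply the chain rule to truncated transcripts and pass to the limit.

**Proof of Theorem 1(b).** Take $M=1$, $\beta=1/16$ and $\eta=4/N$, so that $\zeta_1=3/4$. Let $\mathcal L=\{16,32,\dots,N/4\}$ if $D=2$, and $\mathcal L=\{N/4\}$ otherwise.

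Let $Z$ be the output, and let $p_0,p_1$ be the densities of the two transcripts. By (6) and the Cauchy–Schwarz inequality,

$$\Big(\frac\eta{32}\Big)^2\le(\mathbb E_1Z-\mathbb E_0Z)^2\le\int Z^2(\sqrt{p_1}+\sqrt{p_0})^2\int(\sqrt{p_1}-\sqrt{p_0})^2\le4V\operatorname{KL}_1 .$$

By (8), the expected number of pixels under $\mathbb P_1$ is at least $c\eta^2/(V\iota)\ge cP_D(n)/V$. ∎

**Proof of Theorem 2(b).** Let $K$ be the largest integer with $\eta:=2^{-8K}\ge128\delta$. We may assume that $K\ge6$. Take $M=2^K$ and $\beta=2^{-6K}$, so that $37M^2\beta^2\le\eta/64$. Let $\mathcal L=\{2^{7K+1},\dots,2^{8K}\}$ if $D=2$, and $\mathcal L=\{1/\eta\}$ otherwise.

By (6), every $\lambda\notin I_q$ has excess loss at least $\eta/64\ge2\delta$ under $\mathbb P_q$. Markov's inequality gives $\mathbb P_q(\hat\lambda\in I_q)\ge\frac12$ for all $q$. Since the intervals are disjoint, some $q$ has $\mathbb P_0(\hat\lambda\in I_q)\le1/M$. For this $q$, data processing and (8) yield

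$$\iota B\ge\operatorname{KL}_q\ge\tfrac12\log M-\log2\ge cK. \tag{9}$$

Hence $B\ge cK^2\eta^{-2}$ if $D=2$, and $B\ge cK\eta^{-D}$ otherwise. As $\eta<2^{15}\delta$, this proves the first claim.

Now suppose that all crops have the same sides. Inequality (9) holds with $\mathcal L=\{1/\eta\}$ in every dimension. By (7), it forces the width to exceed $1/\eta$. It remains to show that $c\eta^{-2}$ crops are needed.

Let $z=(1+\sqrt2)/4$, and consider the two constant training pairs

$$y=(-\tfrac12,1),\ \ x^*=(0,0),\qquad\text{and}\qquad y=(-\tfrac12,\tfrac34),\ \ x^*=(0,z).$$

For $y=(-\frac12,a)$ with $a\in\{\frac34,1\}$, the solution is $(0,(a-\lambda)_+)$, with subgradient $2\min\{a,\lambda\}-1$ for $|v|$. If the second pair has frequency $\pi$, then in terms of $u=1-\lambda\in[0,\frac12]$,

$$f=(1-\pi)u^2+\pi\big((u-\tfrac14)_+-z\big)^2 .$$

Take $\pi=\frac12\pm\eta$. The minimum over $u\le\frac14$ is $\pi z^2$. The minimum over $u\ge\frac14$ is $2\pi(1-\pi)z^2$, attained at $u=\pi(\frac14+z)$. Their difference $\pi(2\pi-1)z^2$ has the sign of $\pi-\frac12$ and magnitude at least $\eta/4\ge32\delta$.

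The output therefore identifies this sign with error probability at most $1/32$. Each crop reveals one Bernoulli$(\pi)$ variable, with divergence $\mathcal O(\eta^2)$ between the two cases. So $c\eta^{-2}$ crops are needed, and $B\ge c\eta^{-2-D}$. ∎

**Proof of Theorem 3(b).** By Lemma 1, smoothing changes the loss of any training set by at most $C\sqrt\nu$. Let $\ell$ be the largest power of two with $C\sqrt\nu\le1/(256\ell)$. For small $\nu$, we have $\ell\ge16$ and $\ell\ge c\nu^{-1/2}$.

Take $M=1$, $\beta=\eta=1/\ell$, $\mathcal L=\{\ell\}$, and any $N$ divisible by $4\ell$. Let $g$ be the smoothed loss under $\mathbb P_1$ minus that under $\mathbb P_0$. By (6),

$$g(\zeta_1+2/\ell)-g(\zeta_1)\ge\frac1{32\ell}-\frac4{256\ell}=\frac1{64\ell}.$$

The smoothed losses are differentiable, so $g'(\lambda)\ge1/128$ for some $\lambda$. By (7), crops of width at most $\ell$ have the same law under both training sets. An estimator using only such crops has the same mean under both, so one of its two biases is at least $1/256$. ∎

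## 4 Conclusions and future work

In this work, we showed that sampling in bilevel learning can be moved from images to pixels, even when the learned regularizer is nonsmooth. The loss is estimated at optimal pixel cost by using a crop of side $\ell$ with probability of order $\ell^{-2}$, for dyadic $\ell$, with added smoothing of order $\ell^{-2}$ and $\mathcal O(\ell)$ solver iterations. The same allocation attains the optimal pixel count for learning, which improves on every single crop size by a factor $\delta^{-2}$, up to logarithms.

Our lower bounds concern worst-case training sets and crop algorithms. It remains open whether revisiting an image and choosing its pixels adaptively removes the logarithms for $D=2$, or lowers the exponent for $D\ge3$. We have not optimized the constants or tested the estimator numerically. On natural images, the level differences may decay faster than in the worst case.
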